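# The Price of a Discount Factor Above One: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitis (2019) argues that a rational agent may have a state-action dependent discount factor larger than 1, provided that it discounts in the long run. Such an agent can plan as if its discount were fixed. We ask whether it can learn as cheaply, and show that it cannot. With a simulator, the minimax number of samples needed for an $\varepsilon$-optimal policy at effective horizon $H$ rises from the classical $|S||A|H^3/\varepsilon^2$ to $|S||A|H^4/\varepsilon^2$, up to one logarithm. Between these extremes, the cost is set by the *peak* of the running product of discount factors. The extra factor is linear in the $L^1$ norm of the peak and logarithmic in each higher norm, until it saturates at $H$. Without a simulator, at high accuracy, the extra factor is linear in the largest possible peak, and it can be exponential in $H$. The upper bounds rest on a new substitute for the law of total variance.

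## 1 Introduction

Reinforcement learning (RL) with a fixed discount factor $\gamma$ obeys a cubic law. Given a simulator, about $|S||A|H^3/\varepsilon^2$ samples are necessary and sufficient to find an $\varepsilon$-optimal policy, where $H=1/(1-\gamma)$. The axioms of Pitis (2019) lead to a larger model, the MDP-$\Gamma$, in which the discount $\Gamma(s,a)$ may exceed 1. He defends this freedom on normative grounds and leaves the analysis of learning to future work. Does it have a statistical cost?

We answer in terms of the weight $D_t=\Gamma(s_0,a_0)\cdots\Gamma(s_{t-1},a_{t-1})$. Let $H$ bound $\mathbb E\sum_tD_t$, and let $K_p$ be the largest $L^p$ norm of $\sup_tD_t$ over initial states and policies. With a simulator, the sample complexity is

$$\varphi\cdot\frac{|S||A|H^3}{\varepsilon^2}$$

up to one logarithm, for every $\varepsilon$ up to a constant fraction of $H$. The factor $\varphi$ is given in Table 1.

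| Further restriction on the model | $\varphi$ |
|---|---|
| none | $H$ |
| $\Gamma\le1+\eta$ | $\min\{H,\,1+\eta H\}$ |
| $K_1\le K$ | $\min\{H,\,K\}$ |
| $K_p\le K$, for a fixed $p\in(1,\infty]$ | $\min\{H,\,1+\ln K\}$ |

*Table 1: The price of $\Gamma>1$ with a simulator. Here $\eta\ge0$ and $K\ge1$.*

If the agent must instead follow trajectories from an initial state, the factor for $K_\infty\le K$ grows from $1+\ln K$ to $K$, up to logarithms, when $\varepsilon$ is small and $K\le2^{H/9}$.

Section 2 gives an example and Section 3 reviews earlier work. Section 4 proves the variance inequality and then the upper and lower bounds. Section 5 draws consequences for the optimizing MDP and for task specification. Two routine lemmas are proved in the Supplement.

## 2 Motivation

Consider an agent on a slippery ledge. It earns 1 per step, has discount $\Gamma$, and keeps its footing with probability $p$. After a fall it earns nothing. Its utility is $1/(1-\Gamma p)$.

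Now compare two such agents. The first has $\Gamma=1$ and $p=1-1/H$. The second has $\Gamma=2$ and $p=(1-1/H)/2$. They have the same Bellman relation and the same utility $H$. For both, an error $x$ in $\Gamma p$ changes utility by about $H^2x$. But $n$ observations determine $\Gamma p$ to within about $1/\sqrt{Hn}$ for the first agent, and only $1/\sqrt n$ for the second. This suggests that they need $H^3/\varepsilon^2$ and $H^4/\varepsilon^2$ observations, respectively.

The size of $\Gamma$ cannot be the whole explanation, since a discount that alternates between 2 and just under $1/2$ should be harmless. What distinguishes the second agent is that its weight can compound, so that rare trajectories carry most of its utility. We need a measure of this effect that applies to every environment.

## 3 Related work

White (2017) specifies tasks by transition dependent discounts in $[0,1]$, and Bowling et al. (2023) axiomatize discounts in that range. These can be read as survival probabilities, which discounts above 1 cannot. Planning with the latter is nevertheless well understood. It is covered by the transient dynamic programs of Veinott (1969), and for general state spaces see Stachurski and Zhang (2021) and arXiv:2612.38181. To our knowledge, no minimax learning rates have been given for this setting.

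For fixed $\gamma$, the cubic law is due to Azar, Munos, and Kappen (2013). Agarwal, Kakade, and Yang (2020) widened its range of accuracies, Li et al. (2020) covered the full range, and Zurek and Chen (2026) determined the rate up to constants. Tarbouriech et al. (2021) treat stochastic shortest paths. In all of these models the weight $D_t$ never increases.

Several hardness results are close in spirit. Du and Chen (2022) bound the total variance in branching RL when the mean number of offspring is at most 1. Above that threshold they prove an exponential lower bound, which comes from exponentially large values. Our utilities stay bounded by $H$. Mortensen and Talebi (2025) prove exponential lower bounds for recursive entropic risk, a nonlinear criterion. Wang, Wang, and Kakade (2021) separate simulators from trajectories under linear function approximation. Our separation is tabular.

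We borrow several techniques. The monotone confidence width is from Zhang, Ji, and Du (2021). Leave-one-out decoupling is from Agarwal, Kakade, and Yang (2020), and its combination with pessimism and a self-bounding inequality follows Li et al. (2024). Our analysis of optimism follows Azar, Osband, and Munos (2017), and our testing argument follows Auer et al. (2002). What is new is the role of the peak, Theorem 1, the matching hard instances, and the resulting rates.

## 4 Theory

### 4.1 Preliminaries

An MDP-$\Gamma$ has finite state and action sets $S$ and $A$, transition function $T$, rewards $R:S\times A\to[-1,1]$, and discounts $\Gamma:S\times A\to(0,\infty)$. We allow negative rewards because shifting $R$ by a constant can change preferences when $\Gamma$ varies. With $D_0=1$ and $D_{t+1}=D_t\Gamma(s_t,a_t)$, put

$$U^\Pi(s)=\mathbb E_s^\Pi\sum_{t\ge0}D_tR(s_t,a_t),\qquad w(s)=\sup_\Pi\mathbb E_s^\Pi\sum_{t\ge0}D_t,$$

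where $\Pi$ ranges over history dependent policies. We assume throughout that the *effective horizon* $\max_sw(s)$ is at most $H$. Thus $|U^\Pi|\le H$.

We write $\|\cdot\|$ for the maximum norm. At a given pair $(s,a)$, $Tv$ and $\sigma(v)$ denote the mean and standard deviation of $v(s')$ for $s'\sim T(s,a)$. For a deterministic stationary policy $\pi$, a superscript $\pi$ means evaluation at $(s,\pi(s))$. Products of vectors are entrywise. Let $B^\pi v=\Gamma^\pi T^\pi v$, and let $G^\pi=\sum_t(B^\pi)^t$ be Pitis's generalized successor representation. It is a nonnegative matrix with

$$G^\pi\mathbf 1\le H,\qquad G^\pi\Gamma^\pi\le H.\tag{1}$$

A vector $v$ is *$\pi$-excessive* if $B^\pi v\le v$. Equivalently, $v=G^\pi f$ for some $f\ge0$. In particular, $v\ge0$.

We use the following facts from Veinott (1969). The function $w$ is finite if and only if $(B^\pi)^t\to0$ for every deterministic stationary $\pi$. In that case some such policy is optimal at all states, and $U^*=\max_a(R+\Gamma\,TU^*)$. Taking $R=1$ gives

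$$B^\pi w\le w-1\le(1-1/H)w.\tag{2}$$

The condition $(B^\pi)^t\to0$ is the conclusion of Pitis's Theorem 4. Conversely, each of our models satisfies his seven axioms. The first six hold because $U$ is an expectation that obeys a Bellman relation with $\Gamma>0$. Horizon continuity holds because switching policy at time $n$ changes utility by at most $2H\,\mathbb ED_n$, which tends to 0.

The learner knows $R$, $\Gamma$ and $H$, but not $T$. We consider two kinds of access.

- With a *simulator*, it samples $T(s,a)$ at adaptively chosen pairs. It must return a stationary, possibly stochastic, policy $\pi$ with $\|U^*-U^\pi\|\le\varepsilon$.
- With *trajectories*, it can only act in its current state or reset to a fixed state $s_0$. It must achieve $U^*(s_0)-U^\pi(s_0)\le\varepsilon$.

The *sample complexity* of a class is the least budget of transitions with which some learner succeeds with probability at least $0.9$ on every model in the class. Below, $c$ and $C$ are positive absolute constants.

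### 4.2 The peak and the total variance

Let $D^*=\sup_tD_t$ and $K_p=\sup_{s,\Pi}\|D^*\|_{L^p}$. Define the *peak factor*

$$\kappa=1+\sup_{s,\Pi}\int_1^\infty\min\Big\{\frac1\lambda,\ \mathbb P_s^\Pi(D^*>\lambda)\Big\}\,d\lambda .$$

**Lemma 1.** *We have $\kappa\le K_1\le H$ and $\kappa\le1+\ln K_\infty$. For $1<p<\infty$, $\kappa\le\frac p{p-1}(1+\ln K_p)$. If $\Gamma\le1+\eta$, then $\kappa\le1+\eta H$.*

*Proof.* Dropping $1/\lambda$ from the minimum gives $\kappa\le K_1$, and $D^*\le\sum_tD_t$ gives $K_1\le H$. The integrand vanishes beyond $K_\infty$, which gives the second claim. For finite $p$, bound the integrand by $1/\lambda$ up to $K_p^{p/(p-1)}$ and by $(K_p/\lambda)^p$ afterwards. Finally, if $\Gamma\le1+\eta$, then $D^*\le1+\sum_t(D_{t+1}-D_t)_+\le1+\eta\sum_tD_t$. ∎

Estimation errors accumulate according to $\mathbb E\sum_tD_{t+1}\sigma_t^2$, where $\sigma_t^2$ is the conditional variance of the next utility. The law of total variance concerns a different sum, $\mathbb E\sum_tD_{t+1}^2\sigma_t^2$. For fixed $\gamma$, bounds on the two sums are interchangeable up to a constant. For the second agent of Section 2, the latter sum is infinite when $H\ge2$. We therefore bound the former directly.

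**Theorem 1 (Total variance and the peak).** *If $v$ is $\pi$-excessive, then*

$$G^\pi\big[\Gamma^\pi\sigma^\pi(v)^2\big]\le4\kappa\|v\|^2.$$

The inequality is a relative of Gundy's (1969) reverse $L\log L$ inequality. The proof uses a potential that tracks a running maximum, in the manner of Burkholder (2002).

*Proof.* Assume $\|v\|=1$ and fix the initial state. Then $Y_t=D_tv(s_t)$ is a nonnegative supermartingale with $Y_0\le1$ and $Y_t\le D_t$. Let $m_t=\max\{1,Y_0,\dots,Y_t\}$. For $\lambda\ge1$, the probability that $\sup_tY_t>\lambda$ is at most $1/\lambda$ by the maximal inequality. It is also at most $\mathbb P(D^*>\lambda)$. Hence $\mathbb Em_t\le\kappa$.

Define

$$\psi_m(y)=\begin{cases}y\ln(y/m)-y+m,&0\le y\le m,\\0,&y\ge m.\end{cases}$$

This function is nonincreasing, takes values in $[0,m]$, and has second derivative $1/y$ on $(0,m)$. Also $\psi_{m_{t+1}}(Y_{t+1})=\psi_{m_t}(Y_{t+1})$.

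Condition on the history at time $t$. Write $m=m_t$, $d=D_{t+1}$, $Z=Y_{t+1}$ and $\mu=\mathbb E_tZ$. The weight $d$ is already determined, $0\le Z\le d$, and $\mu\le Y_t\le m$.

Suppose $\mu>0$. Both $\mu$ and $Z\wedge m$ lie in $[0,m\wedge d]$, where $\psi_m$ is $(1/d)$-strongly convex. Therefore

$$\psi_m(Z)=\psi_m(Z\wedge m)\ge\psi_m(\mu)+\psi_m'(\mu)(Z\wedge m-\mu)+\frac{(Z\wedge m-\mu)^2}{2d}.$$

The middle term has nonnegative expectation, since $\psi_m'(\mu)\le0$ and $\mathbb E_t(Z\wedge m)\le\mu$. Moreover $\psi_m(\mu)\ge\psi_m(Y_t)$, and

$$(Z-\mu)^2-(Z\wedge m-\mu)^2=(Z-m)_+(Z+m-2\mu)\le2d\,(m_{t+1}-m_t).$$

So the potential $\Phi_t=\psi_{m_t}(Y_t)+m_t$ satisfies

$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge\frac{\mathbb E_t(Z-\mu)^2}{2d}=\tfrac12D_{t+1}\,\sigma^\pi(v)(s_t)^2.$$

This also holds if $\mu=0$, because then $Z=0$ almost surely. Summing over $t$ and using $0\le\Phi_t\le2m_t$ completes the proof. ∎

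By Cauchy–Schwarz and (1), every $\pi$-excessive $v$ also satisfies

$$G^\pi\big[\Gamma^\pi\sigma^\pi(v)\big]\le2\sqrt{\kappa H}\,\|v\|.\tag{3}$$

### 4.3 Learning with a simulator

There is a second difficulty. The empirical model may fail to discount in the long run, so its utilities need not exist. We use an algorithm that relies only on monotonicity.

Given $n$ samples at a pair, let $\hat Tv$ and $\hat\sigma(v)$ be the mean and standard deviation under the empirical distribution, which is arbitrary if $n=0$. For a parameter $L\ge1$, put

$$\alpha=\sqrt{L/\max\{n,1\}},\qquad\beta(v)=\max\{4\alpha\hat\sigma(v),\ 32H\alpha^2\}.$$

**Lemma 2.** *Both maps $v\mapsto\hat Tv\pm\beta(v)$ are nondecreasing on $[-H,H]^S$. For each fixed $v$ in this cube, with probability at least $1-4e^{-L}$,*

$$|\hat Tv-Tv|\le\beta(v)\le4\alpha\sigma(v)+48H\alpha^2.\tag{4}$$

The proof is in the Supplement.

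The algorithm draws $n$ samples at every pair and sets $L=\ln(12|S||A|n/\delta)$. Let $\mathcal G$ be the grid of multiples of $H/n$ in $[-H,H]$. Let $\lfloor x\rfloor_{\mathcal G}$ be the largest grid point not exceeding $x$, or $-H$ if there is none. Define

$$F(v)(s)=\Big\lfloor\max_a\big\{R+\Gamma\,(\hat Tv-\beta(v))\big\}(s,a)\Big\rfloor_{\mathcal G}.$$

This map is monotone on $\mathcal G^S$. Iteration from $-H\mathbf 1$ reaches its least fixed point $\hat V$ within $2n|S|$ steps. The algorithm returns a policy $\hat\pi$ that attains the maximum at $\hat V$. It does not need to know $\kappa$.

**Theorem 2 (Upper bound with a simulator).** *For every $n\ge1$, with probability at least $1-\delta$,*

$$\|U^*-U^{\hat\pi}\|\le128\sqrt{\kappa H^3L/n}.$$

*Proof.* We first show that (4) holds for $\hat V$. For $s\in S$ and $u\in\mathcal G$, replace coordinate $s$ of $F$ by the constant $u$, and let $V^{s,u}$ be the least fixed point of the new map. It is independent of the samples at $s$. By a union bound, with probability at least $1-\delta$, (4) holds for $V^{s,u}$ at $(s,a)$ for all $s,a,u$. We work on this event.

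Take $u=\hat V(s)$. Then $\hat V$ is a fixed point of the new map, so $V^{s,u}\le\hat V$. It follows that $F(V^{s,u})(s)\le F(\hat V)(s)=u$, and hence $F(V^{s,u})\le V^{s,u}$. By monotonicity, all iterates of $F$ from $-H\mathbf 1$ stay below $V^{s,u}$. Thus $\hat V=V^{s,u}$, and (4) holds for $\hat V$ at every pair.

Next we show that $\hat V$ is pessimistic. At each state, either $\hat V=-H\le U^{\hat\pi}$, or (4) gives $\hat V\le R^{\hat\pi}+B^{\hat\pi}\hat V$. Hence $(\hat V-U^{\hat\pi})_+\le B^{\hat\pi}(\hat V-U^{\hat\pi})_+$. Since $(B^{\hat\pi})^t\to0$, we get

$$\hat V\le U^{\hat\pi}\le U^*.$$

It remains to bound $U^*-\hat V$. Let $\pi$ be optimal, and drop it from superscripts. By (4) and $\hat V\le U^*$, the number rounded in $F(\hat V)(s)$ is at most $U^*(s)\le H$. Rounding therefore loses at most $H/n\le H\alpha^2$. Using (4) again,

$$\hat V\ge R+B\hat V-f,\qquad f=\Gamma\big(8\alpha\sigma(\hat V)+96H\alpha^2\big)+H\alpha^2.$$

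Consequently $U^*-\hat V\le Gf$. Write $r=\|Gf\|$.

The vector $y=G(\mathbf 1+f)$ is excessive. So is $\hat V+y$, because $(I-B)(\hat V+y)\ge R+1\ge0$. Their norms are at most $H+r$ and $2H+r$. Since $\sigma(\hat V)\le\sigma(y)+\sigma(\hat V+y)$, inequalities (1) and (3) give

$$r\le16x(3H+2r)+97Hx^2,\qquad x=\alpha\sqrt{\kappa H}.$$

If $x\le1/64$, this yields $r\le100xH$. Otherwise the claimed bound $128xH$ exceeds $2H$ and is trivial. ∎

### 4.4 Hard instances

Fix $h\ge28$, an integer $k$ with $4\le k\le h/7$, and $\zeta\in[0,1]$. Put $\theta=7k/h$ and $\Delta=2240\varepsilon/h$, and assume $\Delta\le1$.

The model has $M$ *sites*. Each site $x$ has a partner state $x'$, a successor $x^+$, and a hidden favored action $a_x$. There are also two absorbing states, $\bot$ and $\top$.

| State | $R$ | $\Gamma$ | Transition under action $a$ |
|---|---|---|---|
| $x$ | 1 | 1 | to $x$, $x'$, $\bot$ with probabilities $1-\theta$, $\theta p_{x,a}$, $\theta(1-p_{x,a})$ |
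| $x'$ | 0 | $1+\zeta$ | to $x^+$ |
| $\bot$ | 0 | $1/2$ | to $\bot$ |
| $\top$ | 1 | $1-14/h$ | to $\top$ |

Here

$$p_{x,a}=\frac{1-2/k+(\Delta/k)\mathbf 1\{a=a_x\}}{1+\zeta}.$$

We arrange the sites in one of two ways. In a *loop*, $x^+=x$. In a *ladder*, $k$ sites follow one another and the last has successor $\top$. Any spare states are unreachable copies of $\bot$.

**Lemma 3.** *The model has effective horizon at most $h$. Loops have $K_1\le1+\zeta k$, and ladders have $K_\infty\le e^{\zeta k}$. For any stationary $\pi$, the loss $U^*-U^\pi$ at the first site of a loop or ladder is at least $10\varepsilon$ times the average of $1-\pi(a_x\mid x)$ over its sites.*

*Proof.* Let $W=3h/7$ at sites and at $\top$, $W=1+(1+\zeta)3h/7$ at partners, and $W(\bot)=2$. At a site, $(1+\zeta)p_{x,a}\le1-1/k$ gives

$$1+\Gamma\,TW\le1+(1-\theta/k)\tfrac{3h}7+2\theta\le\tfrac{3h}7.$$

The inequality $1+\Gamma\,TW\le W$ is immediate at the other states. Unrolling it gives $w\le W\le h$.

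A trajectory in a ladder visits at most $k$ partners, so $K_\infty\le(1+\zeta)^k\le e^{\zeta k}$. In a loop started at $x$, the number $Z$ of visits to $x'$ satisfies $\mathbb P(Z\ge i)\le\big(\frac{1-1/k}{1+\zeta}\big)^i$ under any policy. Hence

$$\mathbb ED^*=1+\sum_{i\ge1}\zeta(1+\zeta)^{i-1}\mathbb P(Z\ge i)\le1+\frac{\zeta(k-1)}{1+\zeta}.$$

Starting at $x'$ multiplies this bound by $1+\zeta$, which gives $1+\zeta k$.

Finally, put $q_x=\pi(a_x\mid x)$. The Bellman relation reduces to

$$U^\pi(x)=\frac h{7k}+\Big(1-\frac{2-\Delta q_x}k\Big)U^\pi(x^+),\qquad U^\pi(\top)=\frac h{14}.$$

So all sites have utility at least $h/14$, and the favored actions are optimal. The loss $\ell=U^*-U^\pi\ge0$ therefore satisfies

$$\ell(x)\ge\frac{\Delta h}{14k}(1-q_x)+(1-2/k)\,\ell(x^+).$$

Unroll this $k$ times, and use $(1-2/k)^k\ge1/16$ and $\Delta h/224=10\varepsilon$. ∎

**Lemma 4.** *Let $|A|\ge2$. Suppose that, for every choice of favored actions, a learner takes at most $Q$ samples at sites in expectation, and with probability at least $0.9$ returns $\pi$ with $\frac1M\sum_x\pi(a_x\mid x)\ge0.9$. Then*

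$$Q\ge c\,(1+\zeta k)\,M|A|h^3/\varepsilon^2.$$

The proof is in the Supplement.

**Theorem 3 (Minimax rates with a simulator).** *Let $H\ge100$, $0<\varepsilon\le H/10^4$, $|A|\ge2$ and $|S|\ge10$. For the last row of Table 1, assume also that $|S|\ge10+2\min\{H,\ln K\}$. The sample complexity $N$ of each class in Table 1 satisfies*

$$c\,\varphi\,\frac{|S||A|H^3}{\varepsilon^2}\ \le\ N\ \le\ C\,\varphi\,\frac{|S||A|H^3}{\varepsilon^2}\,\ln\frac{|S||A|H^2}\varepsilon .$$

*In the last row with $p<\infty$, the upper bound has an additional factor $p/(p-1)$.*

*Proof.* The upper bounds follow from Theorem 2 and Lemma 1.

For the lower bounds, take $h=H$ and use as many loops or ladders as fit in $S$. By Lemma 3, an $\varepsilon$-optimal policy meets the requirement of Lemma 4. It suffices to find parameters that put the model in the class and give $M\ge|S|/5$ and $1+\zeta k\ge c\varphi$.

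For the first three rows, use loops with $k=\lfloor H/7\rfloor$. Take $\zeta=1$, $\zeta=\min\{1,\eta\}$ and $\zeta=\min\{1,(K-1)/k\}$, respectively. Lemma 3 gives membership in the class, and the two inequalities are immediate.

For the last row, put $z=\min\{\ln K,H/7\}$. Use ladders with $k=\max\{4,\lfloor z\rfloor\}$ and $\zeta=\min\{1,z/k\}$. Then $K_p\le K_\infty\le e^z\le K$ and $1+\zeta k\ge\max\{1,z\}$. At least one ladder fits, so $M\ge(|S|-2)/4\ge|S|/5$. ∎

### 4.5 Learning from trajectories

A simulator can sample a rare but heavily weighted state directly. An agent that follows trajectories must wait to arrive there. In the next statement, $\tilde O$ hides logarithms of $|S|$, $|A|$, $H$, $K$ and $1/\varepsilon$.

**Theorem 4 (Minimax rate with trajectories).** *For $0<\varepsilon\le H$, the class with $K_\infty\le K$ has trajectory sample complexity*

$$\tilde O\Big(\frac{K|S||A|H^3}{\varepsilon^2}+\frac{K|S|^2|A|H^4}{\varepsilon}\Big).$$

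*If $H\ge100$, $\varepsilon\le H/10^4$, $|A|\ge2$, $K\le2^{H/9}$ and $|S|\ge10+2\log_2K$, it is at least $cK|S||A|H^3/\varepsilon^2$.*

The two bounds match up to logarithms once $\varepsilon\le1/(|S|H)$.

*Proof of the lower bound.* Use loops with $h=H/3$, $k=4$ and $\zeta=0$. Let $j=\lfloor\log_2K\rfloor$. Add an entrance with zero rewards, on which actions have no effect. It begins with $s_0$, which has $\Gamma=1$ and is left with probability $1/h$ per step. Next come $j$ states with $\Gamma=2$. From each, the agent advances with probability $1/2$ and otherwise falls to $\bot$. On completing the entrance it arrives at a uniformly random site.

There is room for $M\ge|S|/4$ sites, and $K_\infty=2^j\le K$. Each doubling state adds 3 to $w$, and $s_0$ adds $h$. So the effective horizon is at most $2h+3j\le H$.

The utility at $s_0$ is the average utility of the sites. By Lemma 3, a successful learner therefore meets the requirement of Lemma 4.

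In $N$ steps, the expected number of arrivals through the entrance is at most $N2^{-j}/h$. Each sample at a site leads to $\bot$ with probability at least $\theta/k=7/h$. The expected number of samples at sites is thus at most $N2^{-j}/7\le N/K$. Lemma 4 gives the claim. ∎

*Proof of the upper bound.* Run $J$ episodes of $\tau$ steps, with $L=\ln(5|S|^2|A|J^2\tau)$. Before each episode, compute $\hat T$, $\alpha$ and $\beta$ at each pair from its current count $n(s,a)$. Let $\bar V$ be the greatest fixed point of the monotone map

$$v\mapsto\max_a\{R+\Gamma(\hat Tv+\beta(v))\},\quad\text{clipped to }[-H,H].$$

It exists by Tarski's theorem. During the episode, follow a policy $\pi$ that attains the maximum at $\bar V$. At the end, return the policy of a uniformly random episode.

*Optimism.* Apply Lemma 2 and Bernstein's inequality to the first $n$ samples of each pair, for all $n\le J\tau$. With probability at least $1-1/J$, at every pair and count, (4) holds for $U^*$ and

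$$\sqrt{\hat T(z)}\le\sqrt{T(z)}+\alpha\quad\text{for all }z\in S.\tag{5}$$

Consider an episode at whose start these inequalities hold. The map sends $U^*$ to a vector at least $U^*$, so $\bar V\ge U^*$. The unclipped maximum at $\bar V$ is then at least $U^*\ge-H$, so clipping can only lower it.

*One step.* Put $g_1=\bar V-U^*$, $g_2=U^*-U^\pi$ and $g=g_1+g_2$. All three take values in $[0,2H]$. Let $b=\alpha\sqrt{2H|S|}$. By (5) and Minkowski's inequality, $\sqrt{\hat Tg_1}\le\sqrt{Tg_1}+b$. Also $\hat\sigma(g_1)^2\le2H\hat Tg_1$ and $\sigma(g_2)^2\le2H\,Tg_2$. Therefore

$$\begin{aligned}\hat T\bar V+\beta(\bar V)&\le TU^*+8\alpha\sigma(U^*)+96H\alpha^2+\hat Tg_1+4\alpha\hat\sigma(g_1)\\&\le T\bar V+8\alpha\sigma(U^\pi)+14b\sqrt{Tg}+53b^2\\&\le T\bar V+8\alpha\sigma(U^\pi)+Tg/\tau+102\tau b^2.\end{aligned}$$

Subtracting the Bellman relation for $U^\pi$ gives, along the actions of $\pi$,

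$$g\le(1+1/\tau)B^\pi g+\Gamma^\pi\big(8\alpha\,\sigma^\pi(U^\pi)+204|S|H\tau\alpha^2\big).\tag{6}$$

*One episode.* Let $\xi=1/(n+\tau)$ at each pair, using the counts at the start of the episode. Treating $n\ge\tau$ and $n<\tau$ separately shows that

$$\alpha^2\le2\tau L\xi,\qquad\alpha\,\sigma(U^\pi)\le\sigma(U^\pi)\sqrt{2L\xi}+2H\tau L\xi.$$

Splitting $R$ into positive and negative parts writes $U^\pi$ as a difference of two excessive vectors of norm at most $H$. Theorem 1 then gives $G^\pi[\Gamma^\pi\sigma^\pi(U^\pi)^2]\le16\kappa H^2$. By (2), $(B^\pi)^\tau g\le2H^2e^{-\tau/H}$.

Unroll (6) for $\tau$ steps, and use $(1+1/\tau)^\tau\le3$, $D_{t+1}\le K$ and Cauchy–Schwarz. With $X=\mathbb E^\pi_{s_0}\sum_{t<\tau}\xi(s_t,a_t)$, we obtain

$$U^*(s_0)-U^\pi(s_0)\le g(s_0)\le C\big(H\sqrt{\kappa KLX}+K|S|H\tau^2LX+H^2e^{-\tau/H}\big).$$

*All episodes.* If a pair with count $n$ is visited $\nu\le\tau$ times in an episode, then $\frac\nu{n+\tau}\le2\ln\frac{n+\nu+\tau}{n+\tau}$. These logarithms telescope. So the expected sum of $X$ over the episodes is at most $2|S||A|\ln(1+J)\le2|S||A|L$.

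The failure event adds at most $2H/J$ to the expected loss. By Jensen's inequality, the expected loss of the returned policy is at most

$$C\Big(HL\sqrt{\frac{\kappa K|S||A|}J}+\frac{K|S|^2|A|H\tau^2L^2}J+H^2e^{-\tau/H}\Big).$$

Recall that $\kappa\le1+\ln K$. The display is at most $\varepsilon/10$ for some $\tau=\tilde O(H)$ and

$$J=\tilde O\big(K|S||A|H^2/\varepsilon^2+K|S|^2|A|H^3/\varepsilon\big).$$

Markov's inequality gives success probability at least $0.9$ with $J\tau$ samples. ∎

## 5 Discussion

### 5.1 The optimizing MDP

Pitis associates with each of his agents a fixed discount MDP that has the same optimal policy and optimal utilities. A transformation in Veinott (1969) even preserves the ranking of policies at each state. It takes $\gamma=1-1/H$, rewards $R/w$, and transition probabilities

$$\frac{\Gamma(s,a)\,T(z\mid s,a)\,w(z)}{\gamma\,w(s)},$$

with the remaining mass sent to an absorbing state of reward 0. The resulting value of $\pi$ is $U^\pi/w$.

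One might conclude that $\Gamma>1$ is only a change of notation. But both constructions depend on the unknown $T$. Theorem 3 shows that no way of estimating or simulating them recovers the cubic rate.

### 5.2 Task specification

Capping $\Gamma$ a little above 1 offers little protection. The worst case rate is quartic under every fixed cap $1+\eta>1$, and it stays cubic only while $\eta$ is of order $1/H$.

A bound on the compounded weight is far more effective. Pitis briefly considers a related requirement, that plausible trajectories have bounded utility, and notes that it still permits $\Gamma>1$. By Theorem 3, if $K_p$ is polynomial in $H$ for some fixed $p>1$, a simulator achieves the cubic rate up to logarithms.

Without a simulator, such restrictions matter even more. Take $K=2^{H/9}$ and $|S|$ of order $H$ in Theorem 4. The resulting agents satisfy all seven axioms, have $\Gamma\le2$, and can be trained with polynomially many simulator calls. They need exponentially many steps of experience.

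## 6 Conclusion

We have determined the statistical cost of a discount factor above 1, up to logarithms, for simulators at all accuracies up to a constant fraction of $H$ and for trajectories at high accuracy. In both cases it is governed by the peak of the cumulative discount. We have not removed the logarithm in Theorem 3 or the second term in Theorem 4. The trajectory rate when only a finite moment of the peak is bounded also remains open.

## Supplement

### Proof of Lemma 2

The function $\beta$ is continuous, and it is constant where $\hat\sigma\le8H\alpha$. Elsewhere,

$$\Big|\frac{\partial\beta}{\partial v(z)}\Big|=\frac{4\alpha\,\hat T(z)\,|v(z)-\hat Tv|}{\hat\sigma(v)}\le\hat T(z).$$

This proves monotonicity.

If $n\le1$, then $\alpha\ge1$ and $\beta=32H\alpha^2$, so (4) is trivial. Let $n\ge2$. We use two inequalities for $n$ independent copies of a variable in $[0,1]$ with standard deviation $\sigma$ (Maurer and Pontil 2009, Theorems 3 and 10). Each holds with probability at least $1-2e^{-L}$.

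- The sample mean is within $\sigma\sqrt{2L/n}+L/(3n)$ of the mean. This is Bernstein's inequality, and each side fails with probability at most $e^{-L}$.
- The square root of the unbiased sample variance is within $\sqrt{2L/(n-1)}$ of $\sigma$.

Rescale to $[-H,H]$, and multiply the second inequality by $\sqrt{1-1/n}$. This gives

$$|\hat Tv-Tv|\le2\alpha\sigma+H\alpha^2,\qquad|\hat\sigma-\sigma|\le2\sqrt2H\alpha+H/n\le4H\alpha.$$

Hence

$$|\hat Tv-Tv|\le2\alpha\hat\sigma+9H\alpha^2\le\beta\le4\alpha\hat\sigma+32H\alpha^2\le4\alpha\sigma+48H\alpha^2.\qquad∎$$

### Proof of Lemma 4

Let $p_0$ and $p_1$ be the values of $p_{x,a}$ for an ordinary and a favored action. Then

$$p_1-p_0=\frac\Delta{k(1+\zeta)},\qquad p_1\ge\frac1{2(1+\zeta)},\qquad1-p_1\ge\frac{\zeta+1/k}{1+\zeta}.$$

So the Kullback–Leibler divergence of an ordinary transition with respect to a favored one is at most

$$\theta\,\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{14\Delta^2}{h(1+\zeta k)}=:\iota.$$

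Draw the favored actions independently and uniformly. Let $N_x$ be the number of samples at site $x$, and put $m=10Q/M$. The average of $\mathbb E\,\pi(a_x\mid x)$ over sites is at least $0.81$. By Markov's inequality, the average of $\mathbb P(N_x>m)$ is at most $0.1$. Hence some site $x$ has

$$\mathbb E\big[\pi(a_x\mid x)\,\mathbf 1\{N_x\le m\}\big]\ge0.71.\tag{7}$$

Condition on the favored actions at the other sites. Stop the learner just before it would exceed $m$ samples at $x$. Let $f_a=\pi(a\mid x)$ if it finishes, and $f_a=0$ if it is stopped. Then $\sum_af_a\le1$.

Write $\mathbb E_a$ for expectation when $a_x=a$, and $\mathbb E_0$ for expectation when no action at $x$ is favored. Let $N_{x,a}$ count the stopped learner's samples at $(x,a)$. The chain rule for divergence and Pinsker's inequality give

$$\mathbb E_af_a\le\mathbb E_0f_a+\sqrt{\iota\,\mathbb E_0N_{x,a}/2}.$$

Average over $a$, using $\sum_aN_{x,a}\le m$ and concavity. The left side of (7) is then at most $1/2+\sqrt{\iota m/(2|A|)}$. It follows that $Q\ge M|A|/(120\,\iota)$. Substituting $\Delta=2240\varepsilon/h$ proves the lemma. ∎
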